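\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\journal{}

\begin{document}

\begin{frontmatter}

\title{The KL Bound for Mean-Field Score-based Transport Modeling:\\ a Short Proof, its Exact Range, and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Lu, Wu and Xiang (arXiv:2305.03729) says that score matching recovers the solution of a mean-field Fokker-Planck equation, and that the score error bounds the time derivative of the Kullback-Leibler (KL) divergence.
We show that the second assertion is false as stated.
We give a short proof of the first assertion, and of the second with its original constant when the interaction does not exceed an explicit threshold.
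Smooth counterexamples exist at every value above the threshold.
For interactions of any size, the bound holds after adding a multiple of the KL divergence, provided the diffusion is uniformly elliptic or the kernel is Lipschitz on the whole space.
The resulting exponential growth in time cannot be avoided.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The density of a typical particle in a large system of weakly interacting diffusions obeys the mean-field Fokker-Planck equation
\begin{equation}\label{eq:FPE}\tag{MFPE}
\begin{aligned}
\partial_t\rho^\star_t&=-\nabla\cdot\bigl(b_t(x,\rho^\star_t)\rho^\star_t-D_t\nabla\rho^\star_t\bigr),\\
b_t(x,\rho)&=f_t(x)-\int_\Omega K(x,y)\rho(y)\,dy,\qquad x\in\Omega\subseteq\R^d .
\end{aligned}
\end{equation}
Mean-field score-based transport modeling (MSBTM) replaces the unknown score $\nabla\log\rho_t^\star$ by a trained vector field $s_t$ and solves
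\begin{equation}\label{eq:TE}\tag{TE}
\partial_t\rho_t=-\nabla\cdot(v_t\rho_t),\qquad v_t=b_t(\cdot,\rho_t)-D_ts_t,\qquad \rho_0=\rho_0^\star .
\end{equation}
The errors in the density and in the score are measured by
\[
H(t)=\KL(\rho_t\Vert\rho_t^\star),\qquad
R(t)=\int_\Omega\|s_t-\nabla\log\rho_t\|^2\rho_t\,dx .
\]
Proposition~1 of \citet{LWX} makes two assertions.\footnote{All statements about that paper refer to the arXiv version. We have not examined the text of the later journal version.}
The first is that exact training gives $\rho_t=\rho_t^\star$. The second is
\begin{equation}\label{eq:claim}
H'(t)\le\tfrac12\max\{\hat D_t,\hat C_{K,t}\}\,R(t),
\end{equation}
where $\hat D_t$ measures the diffusion and $\hat C_{K,t}$ the interaction (see section~\ref{sec:assumptions}).

\emph{This theorem cannot be proved at full strength, because \eqref{eq:claim} is false.}
It fails on $\R$ with $D_t=1$ and a smooth compactly supported kernel, and so does its time-integrated form.

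In this paper, we prove the part that is true and correct the rest.
One pointwise inequality gives \eqref{eq:claim} whenever $\hat C_{K,t}$ is at most an explicit threshold, which equals $\hat D_t$ for constant scalar diffusion.
This threshold is exact.
The same inequality gives $H'\le\frac12\hat D_tR+\gamma_tH$, with an explicit rate $\gamma_t$, for interactions of any size.
The proofs use no result of \citet{LWX}.
Apart from calculus, \eqref{eq:claim} in its valid range needs only the inequalities of Young and Cauchy-Schwarz, and the correction adds those of Pinsker and Gr\"onwall.

\subsection*{Related Works}

\paragraph{Score-based transport modeling}
The training objective and the identification of its minimizer are due to \citet{Hyv}.
For $K=0$, the bound \eqref{eq:claim} is due to \citet{Boffi}.
Like them, we start from the classical formula for the derivative of the KL divergence along two continuity equations.
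The constant $\hat C_{K,t}$, and the integration by parts in $y$ that produces it, come from \citet{LWX}.
We replace their chain of double-integral estimates by a uniform bound on the error in the force.

\paragraph{Entropy estimates with a Gr\"onwall factor}
The closest valid result that we know is that of \citet[Theorems~1 and~6]{SW}, who bound the KL divergence by the time-integrated loss for bounded kernels and constant diffusion.
Related bounds appear in \citet{BRS}, \citet[Theorem~3.2]{HLZ} and \citet[Theorem~3.5]{LL}.
The first of our two rates in \eqref{eq:gamma} comes from the standard argument for such bounds, and we claim neither novelty nor a simplification for it.

\paragraph{Estimates without ellipticity}
When diffusion cannot absorb the interaction, the usual tool is a weighted Pinsker inequality together with exponential moments of the score, as in the weak-strong uniqueness theorem of \citet{JW}.
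Our second rate needs neither of these.
We deform $\rho_t^\star$ along the error in the force and use that the KL divergence stays nonnegative.
The expansion involved is the one in the descent estimate of \citet{Liu} for Stein variational gradient descent.
Its analogue for constant shifts is the known sub-Gaussian bound for Lipschitz scores; see \citet{AC}.
We have not found this use of the expansion, the threshold, or the counterexamples in earlier work.

\section{Methodology}

\subsection{Preliminaries and assumptions}\label{sec:assumptions}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the supremum of $\|\cdot\|$ over the space variables.
The hypotheses of \citet{LWX} are the following.

(A.1) The coefficients $f_t$, $D_t$, $K$ are bounded and twice differentiable, each matrix $D_t(x)$ is symmetric and positive definite, and the underlying diffusion stays in $\Omega$.

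(A.2) The density $\rho_0$ is positive, twice differentiable and of finite entropy. Both $\rho_t$ and $\nabla\log\rho_t$ are differentiable.

(A.3) The score $\nabla\log\rho^\star_t$ is $L$-Lipschitz, with $L>0$ independent of $t$.

We also keep the conventions that are implicit in that paper.
Solutions are positive classical probability densities, and \eqref{eq:FPE} has only one solution starting from $\rho_0$.
The fields $s_t$, $\nabla\log\rho_t$, $\nabla\log\rho_t^\star$ belong to $L^2(\rho_t)$.
The function $H$ is $C^1$ and may be differentiated under the integral sign, and integration by parts leaves no boundary terms.
Our counterexamples satisfy all of these conditions.

The constants in \eqref{eq:claim} are $\hat D_t=\|D_t\|_\infty$ and
\begin{equation}\label{eq:C}
\hat C_{K,t}=\|\tilde K\|_\infty(1+C_t^2),\qquad
C_t=\sup_{x\in\Omega}\frac{\|\nabla\rho_t-\nabla\rho_t^\star\|}{\rho_t\,\|\nabla\log\rho_t-\nabla\log\rho_t^\star\|}.
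\end{equation}
Here $\tilde K$ is a primitive of $K$ in $y$, that is, $K_i=\sum_j\partial_{y_j}\tilde K_{ij}$.
Points where the quotient is $0/0$ are ignored.

Let $\lambda_t\ge0$ be the infimum over $\Omega$ of the smallest eigenvalue of $D_t$. The threshold is
\begin{equation}\label{eq:tau}
\tau_t=2\lambda_t-\lambda_t^2/\hat D_t,
\end{equation}
and it satisfies $\lambda_t\le\tau_t\le\hat D_t$. The rate is
\begin{equation}\label{eq:gamma}
\gamma_t=\min\Bigl\{\frac{\|K\|_\infty^2}{\tau_t},\ \frac92k\Bigr\},\qquad
k=\sup_{x,y}\Bigl(\frac L2\|K\|^2+\|\nabla_xK\|_F^2\Bigr)^{1/2}.
\end{equation}
The first entry of the minimum is read as $+\infty$ if $\tau_t=0$, and the second as $+\infty$ if $\Omega\ne\R^d$.

We use Pinsker's inequality \citep[Lemma~2.5]{Tsy}: any two probability densities $\rho,\nu$ satisfy
\begin{equation}\label{eq:pinsker}
\|\rho-\nu\|_{L^1}^2\le2\KL(\rho\Vert\nu).
\end{equation}

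\subsection{Control of the KL divergence}

\begin{proposition}\label{prop:main}
Let $X_{0,t}$ be the flow of $v_t$, so that $X_{0,t}$ pushes $\rho_0$ forward to $\rho_t$. With this flow fixed, consider
\begin{equation}\label{eq:MSBTM}\tag{MSBTM}
\min_s\int_\Omega\bigl(\|s\|^2+2\nabla\cdot s\bigr)(X_{0,t}(x))\,\rho_0(x)\,dx .
\end{equation}
In the setting of section~\ref{sec:assumptions}, the following statements hold.
\begin{itemize}
\item[(a)] The unique minimizer of \eqref{eq:MSBTM} is $\nabla\log\rho_t$. If $s_t$ is the minimizer at every time, then $\rho_t=\rho_t^\star$ and $s_t=\nabla\log\rho_t^\star$.
\item[(b)] Inequality \eqref{eq:claim} holds at every time at which $\hat C_{K,t}\le\tau_t$.
\item[(c)] At every time at which $\gamma_t<\infty$,
\begin{equation}\label{eq:corrected}
H'(t)\le\tfrac12\hat D_tR(t)+\gamma_tH(t).
\end{equation}
If $\gamma$ is integrable on $[0,T]$, then
\begin{equation}\label{eq:integrated}
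H(T)\le\frac12\int_0^T\exp\Bigl(\int_t^T\gamma_{t'}\,dt'\Bigr)\hat D_tR(t)\,dt .
\end{equation}
\end{itemize}
\end{proposition}

Part (c) restores the conclusion that matters for the method: on a fixed time interval, a small score error forces a small error in the density.
Unlike $\hat C_{K,t}$, the rate $\gamma_t$ does not depend on the computed density, and it does not require $K$ to have a bounded primitive.
We prove Proposition~\ref{prop:main} in \ref{app:proofs}.

\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
On $\Omega=\R$ there are smooth examples, satisfying all the conditions of section~\ref{sec:assumptions}, with the following properties.
\begin{itemize}
\item[(a)] Let $\Lambda>0$, $0\le\lambda\le\Lambda$ and $C>2\lambda-\lambda^2/\Lambda$. There is an example with $(\lambda_1,\hat D_1,\hat C_{K,1})=(\lambda,\Lambda,C)$ in which \eqref{eq:claim} fails at $t=1$.
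\item[(b)] For each integer $n\ge1$ there are time-independent data $f,D,K,\rho_0$ and a constant $A>0$ as follows. For every $T>0$ there are scores $s_t$, depending on a parameter $\eps\to0$, such that uniformly on $[0,T]$
\begin{equation}\label{eq:asymp}
\begin{aligned}
R(t)&=A\eps^2+\mathcal O(\eps^3),\\
H(t)&=\tfrac12(e^{nt}-1)^2\eps^2+\mathcal O(\eps^3),\\
H'(t)&=ne^{nt}(e^{nt}-1)\eps^2+\mathcal O(\eps^3).
\end{aligned}
\end{equation}
For $0<t\le T$, the constant $\hat C_{K,t}$ is finite and independent of $t,T,\eps$.
Moreover $\hat D_t=1$, the numbers $\|K\|_\infty$ and $L$ do not depend on $n$, and both rates in \eqref{eq:gamma} are $\mathcal O(n)$.
\end{itemize}
\end{proposition}

By (a), the range in Proposition~\ref{prop:main}(b) cannot be enlarged in terms of $\lambda_t$, $\hat D_t$ and $\hat C_{K,t}$.
In (b), letting $\eps\to0$ gives
\[
\frac{H'(T)}{R(T)}\to\frac{ne^{nT}(e^{nT}-1)}{A},\qquad
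\frac{H(T)}{\int_0^TR\,dt}\to\frac{(e^{nT}-1)^2}{2AT}.
\]
Both limits are unbounded in $T$.
Hence no time-independent constant repairs \eqref{eq:claim} or its integrated form.
In particular, the failure does not depend on which bounded primitive $\tilde K$ is chosen.

Similarly, if $H'\le BR+\gamma H$ holds in (b) with constants $B,\gamma$ for all scores and times, then \eqref{eq:asymp} forces $\gamma\ge2n$.
So both rates in \eqref{eq:gamma} have the right order in this family.
It also follows that no such rate can depend only on $\|K\|_\infty$, $\hat D_t$ and $L$.

\paragraph{Remark}
The error in \citet{LWX} lies in the concluding chain of inequalities in the proof of their Lemma~3.
With $s_t^\star=\nabla\log\rho_t^\star$, that chain contains the term
\[
\int_\Omega(s_t^\star-s_t)\cdot D_t(\nabla\log\rho_t-s_t^\star)\,\rho_t\,dx .
\]
There $D_t$ is replaced first by $\hat D_t$ and then by $\max\{\hat D_t,\hat C_{K,t}\}$.
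But the term has no fixed sign.
It is negative when $s_t=\nabla\log\rho_t\ne s_t^\star$, and enlarging the coefficient then makes it smaller.

\section{Examples}

This section proves Proposition~\ref{prop:sharp}.
The mechanism is the familiar instability of a stationary state under a strong mean-field interaction; see for instance \citet{Dawson}.
We prescribe the density $\rho_t$ and read off the score that generates it.

Fix $0<m<1$ and $0<\lambda\le\Lambda$.
Choose $\zeta\in C_c^\infty(\R)$ with $0\le\zeta\le1$, $\zeta=1$ near $[0,1]$ and $m\int\zeta<1$.
Let
\[
\mu=m\zeta+c(1-\zeta)e^{-|x|},
\]
with $c>0$ chosen so that $\int\mu=1$.
Then $\mu$ is smooth and positive, $\mu=m$ on $[0,1]$, and $(\log\mu)''$ has compact support.
Let $D:\R\to[\lambda,\Lambda]$ be smooth, equal to $\lambda$ on $[0,1]$ and to $\Lambda$ outside a bounded set, and put $f=D(\log\mu)'$.
Both of our kernels will satisfy $K\in C_c^\infty((0,1)^2)$ and $\int K(x,y)\,dy=0$.
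Hence $b_t(\cdot,\mu)=f$, so $\rho_t^\star\equiv\mu$ solves \eqref{eq:FPE} with zero flux, and (A.1)--(A.3) hold.

Let $p(t,x)$ be smooth and supported, in $x$, in a fixed compact subset of $(0,1)$, with $p(0,\cdot)=0$ and $|\partial_xp|\le\frac12$. Define
\[
\rho_t=\mu+m\,\partial_xp,\qquad
v_t=-\frac{\partial_tp}{1+\partial_xp},\qquad
s_t=\frac{b_t(\cdot,\rho_t)-v_t}{D}.
\]
Since $v_t\rho_t=-m\,\partial_tp$, the density $\rho_t$ solves \eqref{eq:TE} with the smooth bounded score $s_t$.
Outside $(0,1)$ we have $\rho_t=\mu$ and $s_t=(\log\mu)'$, and $\mu$ decays exponentially.
The conventions of section~\ref{sec:assumptions} therefore hold, uniqueness being a consequence of Proposition~\ref{prop:main}(c).

At each point either $\mu'=0$, or $\rho_t=\mu$ nearby.
So the numerator and denominator in \eqref{eq:C} coincide, and
\begin{equation}\label{eq:Cone}
C_t=1,\qquad\hat C_{K,t}=2\|\tilde K\|_\infty\qquad\text{whenever }\rho_t\ne\mu .
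\end{equation}
Finally, put
\begin{equation}\label{eq:fields}
w=\frac{\partial_x^2p}{1+\partial_xp},\qquad
u=-m\int K(\cdot,y)\,\partial_yp(t,y)\,dy,\qquad
\eta=\frac{u-v_t}{\lambda}-w .
\end{equation}
Then $w=\partial_x\log(\rho_t/\mu)$ and $\eta=s_t-\partial_x\log\rho_t$. The definition of $R$ and one integration by parts give
\begin{equation}\label{eq:HR}
R(t)=\int_0^1\eta^2\rho_t\,dx,\qquad H'(t)=\int_0^1v_tw\,\rho_t\,dx .
\end{equation}

\subsection{Failure above the threshold}

\paragraph{Setting}
Suppose first that $\lambda>0$, and let $M=\max\{\Lambda,C\}$.
Then $C>2\lambda-\lambda^2/M$.
This is the hypothesis if $M=\Lambda$, and it is equivalent to $(C-\lambda)^2>0$ if $M=C>\Lambda$.

Take $\beta\in C_c^\infty(0,1)$ with $\beta\ge0$ and $\max\beta=1$, extended by zero, and set
\[
g(x)=\beta(4x)-\beta(4x-1)-\beta(4x-2)+\beta(4x-3).
\]
The number $q=m\int g^2=m\int\beta^2$ can be made arbitrarily close to $1$. Choose $m$ and $\beta$ so that
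\begin{equation}\label{eq:q}
Cq>2\lambda-\lambda^2/M .
\end{equation}
Since $\int g=\int xg=0$, there is $P\in C_c^\infty(0,1)$ with $P''=g$.
Let $\chi\in C_c^\infty(0,\infty)$ equal $1$ near $t=1$, and for small $\eps>0$ define
\begin{gather*}
K(x,y)=\frac C2g(x)g'(y),\qquad r=\frac{Cq}2-\lambda+\frac{\lambda^2}M,\\
p(t,x)=\eps\chi(t)\bigl(P(x)-r(t-1)g(x)\bigr).
\end{gather*}
With $\tilde K=\frac C2g(x)g(y)$, equation \eqref{eq:Cone} gives $\hat C_{K,1}=C$.

\paragraph{Comparison}
At $t=1$, equation \eqref{eq:fields} and $\int g'P'=-\int g^2$ give
\[
w=\eps g+\mathcal O(\eps^2),\qquad v_1=rw,\qquad u=\frac{Cq}2\eps g,\qquad
\eta=-\frac\lambda M\eps g+\mathcal O(\eps^2).
\]
By \eqref{eq:HR}, $H'(1)=rq\eps^2+\mathcal O(\eps^3)$ and $R(1)=(\lambda/M)^2q\eps^2+\mathcal O(\eps^3)$.

\paragraph{Results}
It follows that
\[
H'(1)-\frac M2R(1)=\frac q2\Bigl(Cq-2\lambda+\frac{\lambda^2}M\Bigr)\eps^2+\mathcal O(\eps^3),
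\]
which is positive for small $\eps$ by \eqref{eq:q}.

If $\lambda=0$, run the construction with a number $\lambda'\in(0,\min\{\Lambda,C/2\})$ in place of $\lambda$.
Then modify $D$ far from $[0,1]$ so that it equals $e^{-|x|}$ for large $|x|$, keeping $D$ smooth and positive, $\max D=\Lambda$ and $f=D(\log\mu)'$.
This leaves $H$, $R$ and $\hat C_{K,1}$ unchanged, which completes the proof of Proposition~\ref{prop:sharp}(a).

\subsection{Exponential amplification of a small score error}

\paragraph{Setting}
Take $m=\frac12$, $\lambda=1/n$ and $\Lambda=1$. For $n=1$ this means $D\equiv1$.
Fix $P\in C_c^\infty(0,1)$ with $m\int(P')^2=1$, extended by zero, and define
\[
Q(x)=\frac1n\sum_{j=0}^{n-1}P(nx-j),\qquad
K(x,y)=\Bigl(nQ(x)-\frac1nQ''(x)\Bigr)Q'(y).
\]
The summands have disjoint supports, so
\[
m\int(Q')^2=1,\qquad
\|K\|_\infty=\|P-P''\|_\infty\|P'\|_\infty,\qquad
\|\partial_xK\|_\infty=\mathcal O(n).
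\]
The density $\mu$, and hence $L$, does not depend on $n$.
Since $\tau_t\ge1/n$, both rates in \eqref{eq:gamma} are $\mathcal O(n)$.

Let $p(t,x)=a(t)Q(x)$ with $a(t)=\eps\chi(t)(e^{nt}-1)$, where now $\chi\in C_c^\infty(\R)$ equals $1$ on $[0,T+1]$.
By \eqref{eq:Cone}, $\hat C_{K,t}$ depends only on $K$ for $0<t\le T$.

\paragraph{Comparison}
Fix $n$ and $T$, and let $\eps\to0$.
On $[0,T]$ we have $a=\mathcal O(\eps)$ and $a'=n(a+\eps)$, so
\[
w=aQ''+\mathcal O(\eps^2),\qquad
v_t=-n(a+\eps)Q+\mathcal O(\eps^2),\qquad
u=a\Bigl(\frac1nQ''-nQ\Bigr).
\]
In $\eta=n(u-v_t)-w$ the terms linear in $a$ cancel, leaving
\[
\eta=n^2\eps Q+\mathcal O(\eps^2).
\]

\paragraph{Results}
Put $A=n^4m\int Q^2$. From \eqref{eq:HR} and $m\int QQ''=-1$ we obtain
\[
R(t)=A\eps^2+\mathcal O(\eps^3),\qquad H'(t)=na(a+\eps)+\mathcal O(\eps^3),
\]
uniformly on $[0,T]$.
Integrating from $H(0)=0$ gives $H=\frac12a^2+\mathcal O(\eps^3)$.
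This is \eqref{eq:asymp}, and Proposition~\ref{prop:sharp}(b) is proved.

\section{Conclusions}

Exact score matching recovers the solution of \eqref{eq:FPE}, as \citet{LWX} assert.
Their bound \eqref{eq:claim} holds for all data with given values of $\lambda_t$, $\hat D_t$ and $\hat C_{K,t}$ if and only if $\hat C_{K,t}\le2\lambda_t-\lambda_t^2/\hat D_t$.
A stronger interaction can amplify earlier errors exponentially, which a bound in terms of the current score error does not capture.
The term $\gamma_tH$ in \eqref{eq:corrected} accounts for this effect, and \eqref{eq:integrated} justifies the method on finite time intervals.
We have not addressed their separate error analysis of the discretized algorithm.

\begin{thebibliography}{99}

\bibitem[Altschuler and Chewi(2024)]{AC}
Altschuler, J.M., Chewi, S., 2024. Shifted composition II: shift Harnack inequalities and curvature upper bounds. arXiv:2401.00071.

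\bibitem[Boffi and Vanden-Eijnden(2022)]{Boffi}
Boffi, N.M., Vanden-Eijnden, E., 2022. Probability flow solution of the Fokker-Planck equation. arXiv:2206.04642.

\bibitem[Bogachev et~al.(2016)]{BRS}
Bogachev, V.I., R\"ockner, M., Shaposhnikov, S.V., 2016. Distances between transition probabilities of diffusions and applications to nonlinear Fokker-Planck-Kolmogorov equations. J. Funct. Anal. 271, 1262--1300.

\bibitem[Dawson(1983)]{Dawson}
Dawson, D.A., 1983. Critical dynamics and fluctuations for a mean-field model of cooperative behavior. J. Stat. Phys. 31, 29--85.

\bibitem[Huang et~al.(2024)]{HLZ}
Huang, Y., Liu, C., Zhou, X., 2024. L\'evy score function and score-based particle algorithm for nonlinear L\'evy-Fokker-Planck equations. arXiv:2412.19520.

\bibitem[Hyv\"arinen(2005)]{Hyv}
Hyv\"arinen, A., 2005. Estimation of non-normalized statistical models by score matching. J. Mach. Learn. Res. 6, 695--709.

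\bibitem[Jabin and Wang(2016)]{JW}
Jabin, P.-E., Wang, Z., 2016. Mean field limit and propagation of chaos for Vlasov systems with bounded forces. J. Funct. Anal. 271, 3588--3627. arXiv:1511.03769.

\bibitem[Li and Liu(2026)]{LL}
Li, Q., Liu, H., 2026. Variational neural transport for aggregation-diffusion equations. arXiv:2610.12745.

\bibitem[Liu(2017)]{Liu}
Liu, Q., 2017. Stein variational gradient descent as gradient flow. Advances in Neural Information Processing Systems 30. arXiv:1704.07520.

\bibitem[Lu et~al.(2023)]{LWX}
Lu, J., Wu, Y., Xiang, Y., 2023. Score-based transport modeling for mean-field Fokker-Planck equations. arXiv:2305.03729. Journal version: J. Comput. Phys. 503 (2024), 112859.

\bibitem[Shen and Wang(2023)]{SW}
Shen, Z., Wang, Z., 2023. Entropy-dissipation informed neural network for McKean-Vlasov type PDEs. Advances in Neural Information Processing Systems 36. arXiv:2303.11205.

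\bibitem[Tsybakov(2009)]{Tsy}
Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

We prove one lemma and deduce Proposition~\ref{prop:main} from it.
We drop the subscript $t$, and all integrals are over $\Omega$. Set
\begin{gather*}
w=\nabla\log\frac{\rho}{\rho^\star},\qquad
\eta=s-\nabla\log\rho,\qquad
u(x)=\int K(x,y)(\rho^\star-\rho)(y)\,dy,\\
I=\int\|w\|^2\rho,\qquad J=\int u\cdot w\,\rho .
\end{gather*}

\subsection{Proof: Lemma~\ref{lem:basic}}

\begin{lemma}\label{lem:basic}
In the setting of section~\ref{sec:assumptions},
\begin{equation}\label{eq:basic}
H'\le\tfrac12\hat DR+J-\tfrac12\tau I .
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:FPE} is the continuity equation with velocity $v^\star=b(\cdot,\rho^\star)-D\nabla\log\rho^\star$, and $v-v^\star=u-D\eta-Dw$.
With $h=\rho/\rho^\star$ we have $H=\int(\rho\log h-\rho+\rho^\star)$ and $\rho^\star\nabla h=\rho w$.
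Differentiating and integrating by parts,
\[
H'=\int\bigl(\log h\;\partial_t\rho-(h-1)\,\partial_t\rho^\star\bigr)
=\int(v-v^\star)\cdot w\,\rho
=J-\int(\eta+w)\cdot Dw\,\rho .
\]
Young's inequality $-\eta\cdot Dw\le\frac12\hat D\|\eta\|^2+\|Dw\|^2/(2\hat D)$ gives, at each point,
\[
-(\eta+w)\cdot Dw\le\tfrac12\hat D\|\eta\|^2-\tfrac12w\cdot\bigl(2D-D^2/\hat D\bigr)w
\le\tfrac12\hat D\|\eta\|^2-\tfrac12\tau\|w\|^2 .
\]
The last step holds because the eigenvalues of $D$ lie in $[\lambda,\hat D]$, where $z\mapsto2z-z^2/\hat D$ is increasing.
Integration against $\rho$ gives \eqref{eq:basic}.
\end{proof}

\subsection{Proof: Proposition~\ref{prop:main}}

\begin{proof}[Proof of (a)]
After a change of variables and an integration by parts, the objective in \eqref{eq:MSBTM} equals
\[
\int\bigl(\|s\|^2-2s\cdot\nabla\log\rho\bigr)\rho
=\int\|s-\nabla\log\rho\|^2\rho-\int\|\nabla\log\rho\|^2\rho .
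\]
Since $\rho>0$, the unique minimizer is $\nabla\log\rho$.
If it is used at every time, then \eqref{eq:TE} is \eqref{eq:FPE} with the same initial density, so $\rho=\rho^\star$.
This is the only use of the uniqueness convention.
When $\gamma$ is locally integrable, \eqref{eq:integrated} with $R=0$ makes the convention unnecessary.
\end{proof}

\begin{proof}[Proof of (b)]
Integrating by parts in $y$ and using \eqref{eq:C},
\[
\|u(x)\|=\Bigl\|\int\tilde K(x,y)\,\nabla(\rho-\rho^\star)(y)\,dy\Bigr\|
\le\|\tilde K\|_\infty C_t\int\|w\|\rho .
\]
By Cauchy-Schwarz and $2C_t\le1+C_t^2$,
\[
J\le\|\tilde K\|_\infty C_t\Bigl(\int\|w\|\rho\Bigr)^2\le\tfrac12\hat C_{K,t}I\le\tfrac12\tau I .
\]
So \eqref{eq:basic} gives $H'\le\frac12\hat DR$, and \eqref{eq:claim} follows.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\delta=\|\rho-\rho^\star\|_{L^1}$. Then $\delta\le2$, and $\delta^2\le2H$ by \eqref{eq:pinsker}.
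In view of \eqref{eq:basic}, it suffices to bound $J-\frac12\tau I$ by $H$ times each finite rate in \eqref{eq:gamma}.

\emph{First rate.} If $\tau>0$, then $\|u\|_\infty\le\|K\|_\infty\delta$ gives
\[
J-\tfrac12\tau I\le\|K\|_\infty\delta\sqrt I-\tfrac12\tau I
\le\frac{\|K\|_\infty^2\delta^2}{2\tau}\le\frac{\|K\|_\infty^2}{\tau}H .
\]

\emph{Second rate.} Let $\Omega=\R^d$ and $0<k<\infty$; if $k=0$, then $J=0$.
The field $u$ is $C^1$, and the triangle inequality for integrals gives
\[
\tfrac L2\|u\|^2+\|\nabla u\|_F^2\le k^2\delta^2 .
\]
Put $\theta=1/(4k)$, so that $\|\theta\nabla u\|_F\le\frac12$.
Then $x\mapsto x-\theta u(x)$ is a diffeomorphism of $\R^d$ with positive Jacobian, and
\[
\nu(x)=\rho^\star(x-\theta u(x))\,\det(\mathrm{Id}-\theta\nabla u(x))
\]
is a probability density.
For a matrix $G$ with $\|G\|_F\le\frac12$, the bound $|\Tr G^j|\le\|G\|_F^j$ for $j\ge2$ gives
\[
-\log\det(\mathrm{Id}-G)=\sum_{j\ge1}\frac{\Tr G^j}{j}\le\Tr G+\|G\|_F^2 .
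\]
Together with (A.3), this yields
\[
\log\frac{\rho^\star}{\nu}\le\theta\bigl(u\cdot\nabla\log\rho^\star+\nabla\cdot u\bigr)
+\theta^2\bigl(\tfrac L2\|u\|^2+\|\nabla u\|_F^2\bigr).
\]
By parts, $\int(u\cdot\nabla\log\rho^\star+\nabla\cdot u)\rho=-J$. Therefore
\[
0\le\KL(\rho\Vert\nu)=H+\int\rho\log\frac{\rho^\star}{\nu}
\le H-\theta J+\frac{\delta^2}{16}\le\frac98H-\theta J,
\]
that is, $J\le\frac92kH$.

This proves \eqref{eq:corrected}.
Multiplying it by $\exp(-\int_0^t\gamma_{t'}\,dt')$ and integrating from $H(0)=0$ gives \eqref{eq:integrated}.
\end{proof}

\end{document}
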